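# Hold-out saturates despite aggregation: lower bounds for Agghoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated hold-out (Agghoo) is a majority vote among classifiers selected by hold-out on several data splits. Over a collection of local polynomial rules, it attains the Audibert–Tsybakov rate when the smoothness $\gamma$, the margin exponent $\beta$ and the dimension $d$ satisfy $\gamma\beta<d$. This paper shows how it fails beyond that range. We work with a fixed training fraction, any number of splits, and a design density bounded above and below on the unit cube. For every infinitely smooth regression function that crosses $1/2$ with non-vanishing gradient, in every dimension, Agghoo has expected excess risk $n^{-2/3+o(1)}$. The best rule of the collection has expected excess risk at most $n^{-1+o(1)}$. So the remainder term of the known oracle inequality gives the true exponent, even if the Bayes classifier is added to the collection. We also prove that Agghoo is not minimax over any Hölder–margin class with $\gamma\beta>d$.

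## 1 Introduction

Nonparametric classifiers depend on smoothing parameters, which are usually tuned by counting errors on validation data (Arlot and Celisse, 2010). Since a single data split gives an unstable choice, Maillard, Arlot and Lerasle (2017) proposed to run the hold-out on several splits and to let the selected classifiers vote. They called this procedure Agghoo. Its classification version is renamed Majhoo in Maillard et al. (2021).

Under the margin condition of Mammen and Tsybakov (1999), with exponent $\beta$, Agghoo satisfies an oracle inequality whose remainder has order $n^{-(\beta+1)/(\beta+2)}$, up to a logarithm. For the local polynomial rules of Audibert and Tsybakov (2007), this remainder is negligible when $\gamma\beta<d$. The case $\gamma\beta>d$ was left aside as restrictive. Yet it contains a very common situation: a smooth regression function that crosses $1/2$ transversally has $\beta=1$ and arbitrarily large $\gamma$.

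There are reasons to hope that Agghoo beats its bound in this case. The bound is inherited from the hold-out (Massart, 2007, Section 8.5), so it gives no credit to the vote. Three classifiers that err on disjoint sets have a perfect majority, hence lower bounds for the hold-out do not transfer to Agghoo. Averaging over small disjoint subsamples can improve cube-root rates (Banerjee, Durot and Sen, 2019). Finally, there is no statistical obstruction: Monnier (2012) obtains the faster rates adaptively, up to logarithms and for bounded $\gamma$, by Lepski's method.

The closest negative results we know are those of Hall and Kang (2005) and Ghosh and Hall (2008). They show that cross-validating the error rate is a poor way to tune kernel classifiers; the reason is related to the cube-root asymptotics of Kim and Pollard (1990). These works concern selection, without a vote. Lecué (2007) proves lower bounds for all aggregation procedures, but for a least favourable dictionary and distribution. They do not determine the risk on a given collection at a given distribution.

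**Contributions.** We consider Agghoo over the local polynomial collection of Maillard et al. (2017), with a fixed training fraction and an arbitrary number of splits, and we assume $\gamma\beta>d$.

- Theorem 3.1 shows that the expected excess risk is $n^{-(\beta+1)/(\beta+2)+o(1)}$ at every distribution of the model whose regression function crosses $1/2$ and whose margin exponent is exact. Corollary 3.2 specializes this to the rate $n^{-2/3}$.
- Theorem 3.3 drops the exactness of the margin exponent. At every crossing distribution, and in the worst case when $\beta\le1$, Agghoo loses a power of $n$ against one of its own candidates, for infinitely many $n$.
- Proposition 3.4 covers the remaining classes, where the worst-case loss is exponential.

Thus the range of adaptivity cannot be extended past the line $\gamma\beta=d$.

## 2 Setting and definitions

### 2.1 Binary classification

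The sample $D_n=(X_i,Y_i)_{1\le i\le n}$ consists of independent pairs with law $P$ on $I\times\{0,1\}$, where $I=[0,1]^d$. Let $\mu$ be the law of $X$, and define
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad g=2\eta-1,\qquad s=\operatorname{sign}(g),\qquad Z_i=2Y_i-1 .$$
The Bayes classifier is $f^*=\mathbf 1_{\{g\ge0\}}$. A classifier $f$ has error set $E(f)=\{x\in I:f(x)\ne f^*(x)\}$ and excess risk $\ell(f^*,f)=\int_{E(f)}|g|\,d\mu$.

**Definition 2.1.** For $\gamma>0$, $\beta\ge0$ and $L,c\ge1$, the class $\mathcal P_{\gamma,L,\beta,c}$ contains the laws $P$ such that:

- $\mu$ has a density with values in $[1/L,L]$ on $I$;
- $\eta$ extends to a $\mathcal C^{\lfloor\gamma\rfloor}$ function on $\mathbb R^d$ which, for all $x,y$, differs at $y$ from its Taylor polynomial of degree $\lfloor\gamma\rfloor$ at $x$ by at most $L\|y-x\|^\gamma$;
- $\mu(|g|\le u)\le cu^\beta$ for all $u>0$.

We say that $P$ is *crossing* if $g$ takes both positive and negative values on $I$.

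### 2.2 Local polynomial rules

Let $K$ be the standard Gaussian density on $\mathbb R^d$. For a degree $\nu\ge1$, let $U(u)=(u^\alpha)_{|\alpha|\le\nu}$ be the vector of monomials, $d_\nu\le(\nu+1)^d$ its dimension, and $e=U(0)$. Given a training set $T\subset\{1,\dots,n\}$, a bandwidth $1/k$ and $x\in I$, put $u_i=k(X_i-x)$ and
$$B=\frac{k^d}{|T|}\sum_{i\in T}U(u_i)U(u_i)^\top K(u_i),\qquad \Gamma=\frac{k^d}{|T|}\sum_{i\in T}Z_iU(u_i)K(u_i).$$
When $B$ is invertible, the local polynomial estimator of $g(x)$ is $\widehat g_{\nu,k}(x)=e^\top B^{-1}\Gamma$. The rule $G_{\nu,k}$, trained on $D_n^T=(X_i,Y_i)_{i\in T}$, outputs
$$f_{\nu,k}(x)=\mathbf 1\{\lambda_{\min}(B)\ge1/\log|T|\ \text{ and }\ \widehat g_{\nu,k}(x)\ge0\}.$$
We set $\mathcal G_n^{\rm LP}=(G_{\nu,k})_{1\le\nu,k\le n}$. This is the collection of Maillard et al. (2017, Theorem 3.4). Their Definition C.3 indexes $B$ by the unknown $\lfloor\gamma\rfloor$, which we read as the degree of the rule.

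### 2.3 Aggregated hold-out

Given a collection $\mathcal G_n$ of rules and a training set $T$, the hold-out classifier $\widehat f^{\rm ho}_T$ minimizes the number of errors on $D_n^{T^c}$ among the classifiers $G(D_n^T)$, $G\in\mathcal G_n$. The Agghoo classifier $\widehat f^{\rm ag}$ is a majority vote among $\widehat f^{\rm ho}_{T_1},\dots,\widehat f^{\rm ho}_{T_V}$. At both stages, ties are broken in any measurable way.

Suppose that the $T_j$ are independent of $D_n$ and all have size $n-p$. Under the margin condition, Maillard et al. (2017, Theorem 3.2) prove that
$$\mathbb E\,\ell(f^*,\widehat f^{\rm ag})\le3\,\mathbb E\Big[\inf_{G\in\mathcal G_n}\ell\big(f^*,G(D_n^{T_1})\big)\Big]+\frac{29\,c^{1/(\beta+2)}\log(\mathrm e|\mathcal G_n|)}{p^{(\beta+1)/(\beta+2)}}.\tag{1}$$

## 3 Lower bounds

Two assumptions are in force in the rest of the paper.

**(H1)** The sets $T_1,\dots,T_V$ are independent of $D_n$ and have size $N=\lfloor\tau n\rfloor$, for a fixed $\tau\in(0,1)$. The number $V\ge1$ may depend on $n$ in any way.

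**(H2)** $\mathcal G_n=\mathcal G_n^{\rm LP}\cup\mathcal H_n$, where $\mathcal H_n$ is any set of at most $\exp((\log n)^{1/10})$ rules, possibly empty.

**Exact exponent.** Our first result matches the remainder term of (1).

**Theorem 3.1.** *Let $\gamma\beta>d$ and let $P\in\mathcal P_{\gamma,L,\beta,c}$ be crossing. Assume that $\mu(|g|\le u)\ge c'u^\beta$ for some $c'>0$ and all $u\in(0,1]$. There is a constant $C$, depending only on $P$, $\tau$ and the parameters of the class, such that for $n\ge C$,*
$$\mathrm e^{-C(\log n)^{9/10}}\,n^{-\frac{\beta+1}{\beta+2}}\ \le\ \mathbb E\,\ell(f^*,\widehat f^{\rm ag})\ \le\ C(\log n)\,n^{-\frac{\beta+1}{\beta+2}},$$
*whereas*
$$\mathbb E\Big[\inf_{G\in\mathcal G_n}\ell\big(f^*,G(D_n^{T_1})\big)\Big]\le C(\log n)\,n^{-\frac{\gamma(\beta+1)}{2\gamma+d}}.$$

All results of this section are proved in Appendix D. When $\beta=1$ and $\gamma>d$, every crossing distribution of the class satisfies the lower bound on $\mu(|g|\le u)$. This gives the following statement.

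**Corollary 3.2.** *Let $\mu$ have a density bounded above and below on $I$. Assume that $\eta$ is $\mathcal C^\infty$ on a neighbourhood of $I$, that $P$ is crossing, and that $\nabla\eta\neq0$ on $I\cap\{\eta=1/2\}$. Then*
$$\mathbb E\,\ell(f^*,\widehat f^{\rm ag})=n^{-2/3+o(1)},$$
*while the oracle has expected excess risk $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

The simplest example is $\eta(x)=x_1$ with uniform design. By (H2), the conclusion survives the addition of an adaptive rule to the collection, or of $f^*$ itself. In the second case the oracle term of (1) is zero, so the whole risk comes from the remainder.

**Failure of minimax adaptivity.** We now remove the assumption that the margin exponent is exact. The benchmark is the rule $G_n^\star=G_{\lfloor\gamma\rfloor,\lceil n^{1/(2\gamma+d)}\rceil}$, which belongs to $\mathcal G_n^{\rm LP}$ for large $n$.

**Theorem 3.3.** *Let $\gamma\beta>d$ and $\beta\le1$. Let $\mathcal P'$ be either the whole class $\mathcal P_{\gamma,L,\beta,c}$ or a singleton $\{P\}$, where $P$ is a crossing element of this class. For every*
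$$\kappa<\frac{\gamma\beta-d}{(2\gamma+d)(\beta+2)},$$
*there are infinitely many $n$ such that*
$$\sup_{P\in\mathcal P'}\mathbb E\,\ell(f^*,\widehat f^{\rm ag})\ \ge\ n^{\kappa}\,\sup_{P\in\mathcal P'}\mathbb E\,\ell\big(f^*,G_n^\star(D_n)\big).$$

The proof does not require knowing the minimax rate, which the lower bound of Audibert and Tsybakov (2007) does not cover when $\gamma\beta>d$.

If $\gamma\beta>d$ and $\beta>1$, then $(\gamma\wedge1)\beta>1$ and the class contains no crossing distribution. Agghoo fails there too, for a simpler reason.

**Proposition 3.4.** *If $(\gamma\wedge1)\beta>1$, the minimax excess risk over $\mathcal P_{\gamma,L,\beta,c}$ is at most $\mathrm e^{-n/C}$ for some $C>0$. The worst-case expected excess risk of Agghoo is at least $\mathrm e^{-o(n)}$.*

Together, Theorem 3.3 and Proposition 3.4 show that Agghoo is minimax over no class with $\gamma\beta>d$.

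Proposition 3.4 also applies to some classes with $\gamma\beta<d$. For these, the upper bound of Maillard et al. (2017, Theorem 3.4) remains true, but it is not the minimax rate. The reason is that the lower bound of Audibert and Tsybakov (2007) allows supports other than the full cube.

**Why the vote does not help.** Consider the region where $|g|$ is of order $t$, with $t$ slightly below the resolution of the validation sample. Some rule $G_0$ of the collection has estimation noise of order $t$. On a random part $S'$ of this region, the noise of the *whole* sample points strongly in the wrong direction. Hence $G_0$ errs on most of $S'$, whatever the split.

We then bias the labels inside $S'$ so that these errors are rewarded. Each hold-out classifier does at least as well as $G_0$ on its validation sample, so it must err on most of $S'$ too. Since $S'$ is common to all splits, the vote keeps these errors.

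The modified law is at Kullback–Leibler divergence $o(\log n)$ from the true one. The same event therefore has probability $n^{-o(1)}$ under $P$. This last step is the classical mechanism behind lower bounds for adaptation (Brown and Low, 1996).

A union bound over the $n^2$ rules would cost $\log n$, which is too much. We show instead that the competitive rules have very small entropy near the decision boundary, by counting zeros of analytic functions of the bandwidth.

## 4 Discussion

For local polynomial classifiers and a fixed training fraction, aggregating splits does not change the exponent at which 0–1 validation saturates. When $\gamma\beta=d$, inequality (1) gives the Audibert–Tsybakov rate up to a logarithm. Our results do not decide whether this logarithm is needed.

Three limitations should be kept in mind. First, the lower bounds are in expectation. In Theorems 3.1 and 3.3 they come from an event of probability at least $\exp(-C(\log n)^{9/10})$, and we do not prove that this probability stays bounded away from zero. Second, $\tau$ is fixed, so very unbalanced splits are not covered. Third, the results identify exponents only. They are compatible with the gains over cross-validation that Maillard et al. (2017) observe at moderate sample sizes.

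## A Preliminary results

In the proofs, $n$ is large enough and $C$ denotes a positive constant that may change from line to line. We write $a\asymp b$ for $b/C\le a\le Cb$, and $\mathbb P=P^{\otimes n}$.

For any law $\mathbb Q$ of the sample and any event $F$, the data-processing inequality gives
$$\mathbb Q(F)\log\frac1{\mathbb P(F)}\le\mathrm{KL}(\mathbb Q,\mathbb P)+\log2.\tag{2}$$

The first lemma is a form of Audibert and Tsybakov (2007, Proposition 3.4).

**Lemma A.1.** *Over $\mathcal P_{\gamma,L,\beta,c}$, the function $g$ is uniformly Hölder of order $\gamma\wedge1$ on $I$. If $P$ is crossing, then $\mu(|g|\le u)\ge u^{1/(\gamma\wedge1)}/C_P$ for $u\in(0,1]$, and consequently $(\gamma\wedge1)\beta\le1$.*

**Proof.** For $\gamma<1$ the first claim is the definition. For $\gamma\ge1$, the Taylor polynomials of $\eta$ at points of $I$ are bounded on $I$ by $1+Ld^{\gamma/2}$. Their coefficients, and so $\nabla\eta$, are therefore bounded.

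If $P$ is crossing, take two balls of equal radius in $I$ on which $g$ has opposite signs. Each segment joining a point of the first ball to its translate in the second contains a zero of $g$. It thus contains a piece of length at least $u^{1/(\gamma\wedge1)}/C_P$ on which $|g|\le u$. Fubini's theorem gives the lower bound, and the margin condition gives the last claim. ∎

The second lemma is the usual expansion of a local polynomial estimator.

**Lemma A.2.** *Let $P\in\mathcal P_{\gamma,L,\beta,c}$ with $\gamma\ge1$, and let $\nu=\lfloor\gamma\rfloor$, $N\le|T|\le n$, and $n^\varepsilon\le k^d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Put $\sigma^2=k^d/n$. For every $x\in I$ there is a deterministic function $\varphi_x$ with*
$$\int\varphi_x\,d\mu=1,\qquad|\varphi_x(y)|\le Ck^d\mathrm e^{-k^2\|y-x\|^2/4},$$
*such that, with probability at least $1-n^{-10}$, we have $\lambda_{\min}(B)\ge1/C$ and*
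$$|\widehat g_{\nu,k}(x)-g(x)|\le C\big(\sigma\sqrt{\log n}+k^{-\gamma}\big),$$
$$\Big|\widehat g_{\nu,k}(x)-g(x)-\frac1{|T|}\sum_{i\in T}\varphi_x(X_i)\big(Z_i-g(X_i)\big)\Big|\le C\big(\sigma^2\log n+k^{-\gamma}\big).$$

**Proof.** The set $I$ contains a cube of side $1/k$ with vertex $x$, so $\bar B=\mathbb EB$ satisfies $\lambda_{\min}(\bar B)\ge1/C$. Set
$$\varphi_x(y)=k^de^\top\bar B^{-1}U(k(y-x))K(k(y-x)).$$
Since $U^\top e=1$, we get $\int\varphi_xd\mu=e^\top\bar B^{-1}\bar Be=1$. The pointwise bound on $\varphi_x$ is immediate.

The estimator reproduces the Taylor polynomial of $g$ at $x$. Hence $\widehat g_{\nu,k}(x)-g(x)=e^\top B^{-1}(v_1+v_2)$, where
$$v_1=\frac{k^d}{|T|}\sum_{i\in T}U(u_i)K(u_i)(Z_i-g(X_i)),\qquad\|v_2\|\le2Lk^{-\gamma}\frac{k^d}{|T|}\sum_{i\in T}\|U(u_i)\|\,\|u_i\|^\gamma K(u_i).$$
In $B$, in $v_1$ and in the last normalized sum, the terms are bounded by $C\sigma^2$ and the total variance is at most $C\sigma^2$. By Bernstein's inequality, with the required probability,
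$$\|B-\bar B\|+\|v_1\|\le C\sigma\sqrt{\log n},\qquad\|v_2\|\le Ck^{-\gamma}.$$
Both bounds follow, the second by replacing $B^{-1}v_1$ with $\bar B^{-1}v_1$. ∎

## B A lower bound at one scale

From now on, $r=(\log n)^{1/10}$.

**Proposition B.1.** *Let $\gamma>1$, $\gamma\beta>d$ and $A\ge2$. There is a constant $C$, depending only on $d,\gamma,L,\beta,c,\tau,A$, with the following property. Let $n\ge C$, $P\in\mathcal P_{\gamma,L,\beta,c}$, $t\in(0,1]$ and $m=\mu(|g|\le t)$ satisfy*
$$1/A\le r^{17}nt^2m\le A,\tag{3}$$
$$\mu(|g|\le\lambda t)\le A\lambda^{1.1}m\ \text{ for all }\lambda\ge1,\qquad\mu(t/A<|g|\le t)\ge m/A,\tag{4}$$
$$\max_Ig\ge1/A.\tag{5}$$
*Then*
$$\mathbb P\big(\ell(f^*,\widehat f^{\rm ag})\ge tm/C\big)\ge\exp(-Cr^9).$$

By (H1), we may condition on the training sets and treat them as deterministic. Below, $T$ is any one of them. All $o(\cdot)$ terms are uniform in $P$, $t$, $T$, $\mathcal H_n$ and the point $x$ under consideration. An event is called *typical* if its complement has $\mathbb P$-probability at most $n^{-\varepsilon}$, for some constant $\varepsilon>0$.

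### B.1 Scales

Taking $\lambda=1/t$ in (4) gives $m\ge t^{1.1}/A$, and the margin condition gives $m\le ct^\beta$. With (3), this yields
$$(Cr^{17}n)^{-1/(\beta+2)}\le t\le n^{-0.3}.\tag{6}$$
Define three nested sets
$$S=\{t/A<|g|\le t\},\qquad S_*=\{|g|\le r^6t\},\qquad S_+=\{|g|\le r^{15}t\},$$
and put $a=r^{13}t$ and $\Delta=nam$. By (3) and (4),
$$\mu(S)\asymp m,\qquad\mu(S_*)\le Ar^{6.6}m,\qquad\mu(S_+)\le Ar^{16.5}m,$$
$$na^2m\asymp r^9,\qquad\Delta\asymp\frac{1}{r^4t}\asymp\sqrt{r^9nm}.\tag{7}$$

The reference rule is $G_0=G_{\lfloor\gamma\rfloor,k_0}$, with $k_0=\lceil(nt^2)^{1/d}\rceil$. Let $f_0=G_0(D_n^T)$, let $\widehat g_0$ be the corresponding estimator, and let $E_0=E(f_0)$. By (6), Lemma A.2 applies to $G_0$, with $\sigma\asymp t$. Moreover,
$$k_0^dm\asymp r^{-17},\qquad k_0^d\mu(S_+)\le Cr^{-1/2},\qquad k_0^{-\gamma}\le C(r^{17}t^\beta)^{\gamma/d}=o(t).\tag{8}$$
The last estimate is where $\gamma\beta>d$ is used. Since $\sqrt{\log n}=r^5$, Lemma A.2 gives
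$$\mathbb E\,\mu(E_0\setminus S_*)\le n^{-10}.\tag{9}$$

The following entropy bound is proved in Appendix C.

**Lemma B.2.** *There is a family $\mathcal E$ of at most $2\mathrm e^r$ subsets of $S_+$, depending on the data only through $D_n^T$ and containing $E_0\cap S_*$, such that the following holds on a typical event. For every $G\in\mathcal G_n$, the classifier $f=G(D_n^T)$ either has excess risk at least $n^{-1/3}$, or satisfies*
$$\mu\big((E(f)\cap S_+)\,\triangle\,E\big)\le m/\log n\quad\text{for some }E\in\mathcal E.$$

### B.2 A modified law of the sample

For $x\in S$, with $\varphi_x$ given by Lemma A.2 for $G_0$, let
$$\xi_i(x)=s(x)\,\varphi_x(X_i)\big(Z_i-g(X_i)\big)\mathbf 1_{\{X_i\notin S_+\}},\qquad v(x)=\mathbb E\,\xi_1(x)^2.$$

We claim that $v(x)\asymp k_0^d$. The upper bound follows from the bound on $|\varphi_x|$. For the lower bound, (8) gives $\int_{S_+}|\varphi_x|d\mu=o(1)$. So, for a large enough constant $R$, the integral of $\varphi_x$ over $\{y\notin S_+:\|y-x\|\le R/k_0\}$ is at least $1/2$. This set has measure at most $Ck_0^{-d}$, and $\operatorname{Var}(Z\mid X)=1-g^2\ge3/4$ on it. The claim follows from the Cauchy–Schwarz inequality.

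In particular, $\sqrt{v(x)/N}\ge c_1t$ for a constant $c_1>0$. Let $(\mathcal N,\mathcal N')$ be a pair of standard normal variables that are jointly Gaussian with correlation $\sqrt\tau$. Since this correlation is positive, we can fix a constant $b$ such that
$$\Pr\big(\mathcal N'>-3/c_1\ \big|\ \mathcal N\le-b\big)\le1/4 .$$
Put $\pi_0=\Pr(\mathcal N\le-b)$ and
$$S'=\Big\{x\in S:\ \sum_{i=1}^n\xi_i(x)\le-b\sqrt{nv(x)}\Big\}.$$
This set does not depend on $T$. It is measurable with respect to the $\sigma$-field $\mathcal O$ generated by the indices $i$ such that $X_i\notin S_+$ and by the corresponding observations.

We define a law $\mathbb Q$ in two steps. First, draw $X_1,\dots,X_n$ and the labels of the points outside $S_+$ as under $\mathbb P$. This determines $S'$. Then draw the other labels independently, in such a way that $s(X_i)Z_i$ has conditional mean $\tilde g(X_i)$, where
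$$\tilde g=-a\ \text{ on }S',\qquad\tilde g=|g|\ \text{ on }S_+\setminus S'.$$
Only labels of points of $S$ are affected, and each contributes at most $Ca^2$ to the divergence. By (7),
$$\mathrm{KL}(\mathbb Q,\mathbb P)\le Cna^2m\le Cr^9=o(\log n).\tag{10}$$
By (2), **typical events have $\mathbb Q$-probability $1-o(1)$.**

### B.3 The reference rule errs on most of $S'$

**Lemma B.3.** *We have $\mathbb E_{\mathbb Q}\,\mu(S')=(\pi_0+o(1))\mu(S)$ and $\mathbb E_{\mathbb Q}\,\mu(S'\setminus E_0)\le(\pi_0/4+o(1))\mu(S)$.*

**Proof.** Fix $x\in S$. The pair
$$(\zeta,\zeta')=\Big(\frac{\sum_{i\le n}\xi_i(x)}{\sqrt{nv(x)}},\ \frac{\sum_{i\in T}\xi_i(x)}{\sqrt{Nv(x)}}\Big)$$
has the same law under $\mathbb P$ and $\mathbb Q$. It is a sum of independent centred vectors of norm at most $Ct$, and its correlation is $\sqrt{N/n}$. By the Lindeberg theorem, it converges in law to $(\mathcal N,\mathcal N')$ along any sequence of admissible $(P,t,T,x)$. The convergence is therefore uniform.

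Consider now the contribution of the points of $S_+$,
$$J=\frac1N\sum_{i\in T}\varphi_x(X_i)(Z_i-g(X_i))\mathbf 1_{\{X_i\in S_+\}}.$$
Under $\mathbb Q$, condition on $\mathcal O$ and on $X_1,\dots,X_n$. By (8), the conditional mean of $J$ has expected absolute value at most $Ck_0^dam=o(t)$. Its conditional variance has expectation at most $Ck_0^{2d}\mu(S_+)/N=o(t^2)$.

The event of Lemma A.2 is typical. So, with $\mathbb Q$-probability $1-o(1)$, the eigenvalue condition in the definition of $f_0(x)$ holds and
$$s(x)\,\widehat g_0(x)\le2t+\zeta'\sqrt{v(x)/N}.$$
If moreover $\zeta'\le-3/c_1$, the right-hand side is negative and $x\in E_0$. Hence
$$\mathbb Q(x\in S')=\pi_0+o(1),\qquad\mathbb Q(x\in S'\setminus E_0)\le\mathbb Q(\zeta\le-b,\ \zeta'>-3/c_1)+o(1)\le\pi_0/4+o(1).$$
It remains to integrate over $x\in S$. ∎

### B.4 So does every hold-out classifier

**Lemma B.4.** *With $\mathbb Q$-probability $1-o(1)$, every minimizer $\widehat f$ of the validation error satisfies*
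$$\mu(S'\setminus E(\widehat f))\le\mu(S'\setminus E_0)+o(m).$$

**Proof.** Let $p=n-N$ and, for a set $E$,
$$W(E)=\sum_{i\notin T}\mathbf 1_{\{X_i\in E\}}\,s(X_i)Z_i .$$
The number of validation errors of $f$, minus that of $f^*$, equals $W(E(f))$.

We will use the following bound twice. Suppose that the terms of $W(E)$ are independent and that $s(X)Z$ has conditional mean at least $\lambda\in(0,1]$ when $X\in E$. Since $\cosh\lambda-\lambda\sinh\lambda\le1$, we have $\mathbb E\,\mathrm e^{-\lambda W(E)}\le1$, so
$$\Pr\big(W(E)\le-y/\lambda\big)\le\mathrm e^{-y}.\tag{11}$$

*Step 1: reduction to the family $\mathcal E$.* We work under $\mathbb P$, conditionally on $D_n^T$. There are at most $2n^2$ candidates $f=G(D_n^T)$. The following statements hold simultaneously for all of them on a typical event.

1. No validation point lies in $E_0\setminus S_*$, and $\ell(f^*,f_0)\le r^6t\mu(S_*)+n^{-5}\le n^{-0.4}$. This follows from (9), Markov's inequality and $tm\le\sqrt{t^2m}\le Cn^{-1/2}$.
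2. $|W(E(f))-p\,\ell(f^*,f)|\le C\sqrt{n\log n}$, by Hoeffding's inequality.
3. $W(E(f)\setminus S_+)\ge-4\log n/(r^{15}t)=-4/(r^5t)=-o(\Delta)$, by (11) and (7).
4. Whenever $f$ has an approximation $E\in\mathcal E$ as in Lemma B.2, chosen as a function of $D_n^T$, Bernstein's inequality gives
$$|W(E(f)\cap S_+)-W(E)|\le\frac{nr^{15}tm}{\log n}+C\sqrt{nm}+C\log n=o(\Delta).$$

Intersect this event with that of Lemma B.2. By items 1 and 2, $\widehat f$ has excess risk less than $n^{-1/3}$. It therefore has an approximation $\widehat E\in\mathcal E$. Since $W(E(\widehat f))\le W(E_0)$, items 1, 3 and 4 give
$$W(\widehat E)\le W(E_0\cap S_*)+o(\Delta).\tag{12}$$
The event is typical, so (12) also holds with $\mathbb Q$-probability $1-o(1)$.

*Step 2: validation errors under $\mathbb Q$.* Condition on $\mathcal O$ and $D_n^T$. This fixes $S'$, $\mathcal E$ and the number $p_+$ of validation points in $S_+$. These $p_+$ observations are then independent, with design law $\mu(\cdot\mid S_+)$ and conditional mean $\tilde g$ for $sZ$. Put $p'=p_+/\mu(S_+)$. As $n\mu(S_+)\to\infty$, we have $p/2\le p'\le2p$ with probability $1-o(1)$, and we assume this.

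Apply (11) and Bernstein's inequality, both at level $\mathrm e^{-2r}$, and take a union bound over $\mathcal E$. With conditional probability $1-O(\mathrm e^{-r})$, every $E\in\mathcal E$ satisfies
$$W(E\setminus S_*)\ge-\frac{2r}{r^6t}=-o(\Delta),$$
$$\Big|W(E\cap S_*)-p'\int_{E\cap S_*}\tilde g\,d\mu\Big|\le C\sqrt{r^{7.6}nm}+Cr=o(\Delta).$$
On $S_*\setminus S'$ we have $0\le\tilde g\le r^6t$. Also $p'r^6t\mu(S_*)\le Cr^{12.6}ntm=o(\Delta)$. Consequently,
$$W(\widehat E)\ge-p'a\,\mu(\widehat E\cap S')-o(\Delta),\qquad W(E_0\cap S_*)\le-p'a\,\mu(E_0\cap S')+o(\Delta).$$
Insert these bounds in (12) and divide by $p'a\asymp\Delta/m$. We obtain $\mu(\widehat E\cap S')\ge\mu(E_0\cap S')-o(m)$. Finally, $\widehat E$ and $E(\widehat f)$ differ on $S'$ by a set of measure at most $m/\log n$. ∎

### B.5 Proof of Proposition B.1

Since $\mu(S')\le\mu(S)\asymp m$, Lemmas B.3 and B.4 give, uniformly in $j$,
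$$\mathbb E_{\mathbb Q}\,\mu\big(S'\setminus E(\widehat f^{\rm ho}_{T_j})\big)\le(\pi_0/4+o(1))\mu(S).$$
Wherever the vote agrees with $f^*$, at least half of the voters do. Hence
$$\mu\big(S'\setminus E(\widehat f^{\rm ag})\big)\le\frac2V\sum_{j=1}^V\mu\big(S'\setminus E(\widehat f^{\rm ho}_{T_j})\big).$$
We take expectations, so that no union bound over the splits is needed. With Lemma B.3,
$$\mathbb E_{\mathbb Q}\,\mu\big(S\cap E(\widehat f^{\rm ag})\big)\ge(\pi_0/2-o(1))\mu(S)\ge\pi_0\mu(S)/3 .$$
The event $F=\{\mu(S\cap E(\widehat f^{\rm ag}))\ge\pi_0\mu(S)/6\}$ therefore has $\mathbb Q(F)\ge\pi_0/6$. By (2) and (10), $\mathbb P(F)\ge\exp(-Cr^9)$. On $F$, the excess risk of $\widehat f^{\rm ag}$ is at least $\pi_0tm/(6A^2)$. ∎

## C Proof of Lemma B.2

We work under $\mathbb P$, and all sums run over $i\in T$. Set
$$\theta=\frac1{\log N},\qquad\delta=\frac1{8(d+1)},\qquad k_1=n^{(1-\delta)/d}.$$
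When $B$ is invertible, $\widehat g_{\nu,k}(x)=\sum_iw_iZ_i$ with $\sum_iw_i=1$. Here $w_i=c_i\,e^\top B^{-1}U(u_i)$ and $c_i=k^dK(u_i)/N$.

Evaluating the inequality $c_iU(u_i)U(u_i)^\top\preceq B$ at the vector $B^{-1}e$ gives $w_i^2\le c_i/\lambda_{\min}(B)$. So, for every degree, every $k\le n$, and whenever $\lambda_{\min}(B)\ge\theta/2$,
$$w_i^2\le\frac{2k^d\log n}{N},\qquad\text{and}\qquad|w_i|\le n^{-4}\ \text{ if }\ \|X_i-x\|>\frac{\log n}{k}.\tag{13}$$

### C.1 Small bandwidths have a large risk

We show that, on a typical event, every $f_{\nu,k}$ with $k>k_1$ has excess risk at least $n^{-1/3}$.

Let $\omega=n^{-2\delta}$ and $\rho=(\log n)/k_1$, so that $\rho=o(\omega)$. By (5), (6) and $m>0$, the function $g$ takes the value $\omega$ on $I$. Since $g$ is Lipschitz, there is a set $H$ with $\mu(H)\ge\omega^d/C$ such that $g\ge\omega/2$ on $H$ and $|g|\le2\omega$ within distance $\rho$ of $H$.

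By Bernstein's inequality on a grid of mesh $\rho$, it is typical that every ball of radius $\rho$ contains at most $n^{3\delta/2}$ training points. Condition on such a design, and fix $\nu$ and $k>k_1$. For $x\in H$, let $F_x$ be the event that
$$\lambda_{\min}(B)<\theta\qquad\text{or}\qquad\sum_{i:\|X_i-x\|\le\rho}w_iZ_i\le-\frac1{2n}.$$
By (13), $F_x$ implies $f_{\nu,k}(x)=0$, which is an error.

If $\lambda_{\min}(B)\ge\theta$, one of the weights in the last sum is at least $1/(2n)$. If the $Z_i$ in that sum were fair signs, $F_x$ would thus have probability at least $1/4$. Their joint law is within total variation distance $n^{3\delta/2}\omega=o(1)$ of fair signs. In all cases, $F_x$ has conditional probability at least $1/5$.

The variable $\mu\{x\in H:F_x\text{ holds}\}$ changes by at most $C\rho^d$ when one label changes. By the bounded differences inequality, it is at least $\mu(H)/10$, except with probability
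$$\exp\Big(-\frac{\omega^{2d}}{Cn\rho^{2d}}\Big)\le\exp(-\sqrt n).$$
The excess risk is then at least $\omega^{d+1}/C=n^{-1/4}/C$. A union bound over $(\nu,k)$ concludes.

### C.2 Large degrees give the zero classifier

Fix $x\in S_+$. By Bernstein's inequality, except with probability $n^{-1}$,
$$\frac{k^d}N\sum_i\mathrm e^{-k^2\|X_i-x\|^2/4}\le C\qquad\text{for all integers }k\le k_1.\tag{14}$$
Let $j=2\lceil\log\log n\rceil$, $J=32j^2$ and $\nu_1=2J$. Let $\Pi$ be the Taylor polynomial of degree less than $2J$ of $y\mapsto\cos(2jy)$ at $0$. We have $y^{2J}\mathrm e^{-y^2/8}\le8^JJ!$ and $J!/(2J)!\le J^{-J}$. Therefore
$$|\Pi(y)|\,\mathrm e^{-y^2/8}\le1+(32j^2/J)^J=2 .$$
The coefficient of $y^j$ in $\Pi$ has modulus $(2j)^j/j!\ge2^j$.

For $\nu\ge\nu_1$, regard $\Pi$ as a polynomial in the first coordinate and evaluate the quadratic form $B$ at its coefficient vector. Under (14), this gives $\lambda_{\min}(B)\le C4^{-j}<\theta$. Hence $f_{\nu,k}(x)=0$ for all $\nu\ge\nu_1$ and $k\le k_1$.

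### C.3 Two anti-concentration bounds

Put $\Lambda=\exp((\log\log n)^3)$. Then $(C\nu_1)^{C\nu_1}\log n\le\Lambda$ and $\Lambda^C\le\mathrm e^r$ for every constant $C$ and large $n$.

Fix $x\in S_+$, $\nu\le\nu_1$ and $\Lambda^2\le k\le k_1$. We claim that, except with probability $n^{-\delta/7}$:

**(a)** every eigenvalue of $B$ is at distance at least $n^{-4}$ from $\theta$;

**(b)** if $\lambda_{\min}(B)\ge\theta/2$, then $|\widehat g_{\nu,k}(x)|\ge n^{-2}$.

*Proof of (a).* We use a monotonicity argument in the spirit of Wegner (1981). Let $I_1\subset I$ be a cube of side $1/k$ with vertex $x$. Let $I_2=\{y\in I:\|y-x\|\ge1/4\}$, so that $\mu(I_2)\ge1/(2L)$. As $k\ge\Lambda^2$, the points of $I_2$ contribute to $B$ a matrix of norm at most $n^{-5}$.

Condition on which training points fall in $I_1\cup I_2$, and on the positions of the other points. Except with exponentially small probability, at least $N/C$ points fall in $I_1\cup I_2$. The number $M$ of points in $I_1$ is then binomial with variance at least $n^\delta/C$. So it takes any given value with probability at most $Cn^{-\delta/2}$.

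Up to an error of norm $n^{-5}$, the matrix $B$ can be represented as $B_M$, where
$$B_l=B_0+\frac{k^d}N\sum_{h=1}^l(UU^\top K)(V_h).$$
Here $B_0$ is fixed. The $V_h$ are i.i.d., independent of $M$, with density at least $L^{-2}$ on a unit cube with vertex $0$.

The Gram matrix of the monomials on such a cube has smallest eigenvalue at least $C^{-\nu}$, as one sees by expanding in Legendre polynomials. Hence the mean of $(UU^\top K)(V_h)$ has smallest eigenvalue at least $1/\Lambda$.

Let $l_0=\lceil n^{\delta/4}\rceil$, and apply Hoeffding's inequality to each entry. Except with probability $n^{-1}$, the increment $B_{l+l_0}-B_l$ has smallest eigenvalue at least $k^dl_0/(2\Lambda N)\ge1/n$, for all $l\le N$.

On this event, each ordered eigenvalue of $B_l$ is nondecreasing in $l$, and lies within $2n^{-4}$ of $\theta$ for at most $l_0$ values of $l\le N$. Thus (a) fails with probability at most $Cd_\nu l_0n^{-\delta/2}+2/n\le n^{-\delta/5}$.

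*Proof of (b).* Condition on a design such that $\lambda_{\min}(B)\ge\theta/2$. By (13), all weights are at most $n^{-\delta/3}$. As they sum to one, at least $n^{\delta/3}/2$ of them exceed $n^{-2}$.

By (13) again, the corresponding points lie within distance $(\log n)/\Lambda^2$ of $x$, so that $|g(X_i)|\le1/2$. Each corresponding $Z_i$ can therefore be generated as a fair sign with probability $1/2$, and from some other law otherwise. Except with exponentially small probability, at least $n^{\delta/3}/8$ of them are generated as fair signs.

We now use the Littlewood–Offord inequality (Erdős, 1945): a sum of $M$ independent fair signs, with weights at least $w$, falls in a given open interval of length $2w$ with probability at most $M^{-1/2}$. Conditioning on the other labels, we find that (b) fails with probability at most $Cn^{-\delta/6}$.

### C.4 Counting changes of label

Split the integers of $[1,k_1]$ into consecutive blocks. The block starting at $k$ consists of those lying in $[k,k(1+\Lambda^{-2})]$. There are at most $\Lambda^3$ blocks, and those starting at $k<\Lambda^2$ are singletons.

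Call $x\in S_+$ *good* if (14) holds, and if (a) and (b) hold for every $\nu\le\nu_1$ at the start of every block with $k\ge\Lambda^2$. Each $x\in S_+$ is good except with probability $n^{-\delta/8}$.

Fix a good $x$, a degree $\nu\le\nu_1$, and a block starting at $k\ge\Lambda^2$. Replacing $k$ by a complex variable $z$ in the definitions of $B$ and $\Gamma$ gives entire functions $B(z)$ and $\Gamma(z)$. For $|z-k|\le k/10$ we have $\operatorname{Re}(z^2)\ge0.79k^2$. So, by (14),
$$\|B(z)\|+\|\Gamma(z)\|\le(C\nu)^{C\nu}\le\Lambda .$$
Let $R=k/\Lambda^2$. By Cauchy's estimate, $\|B(z)-B(k)\|\le C/\Lambda\le\theta/4$ for $|z-k|\le2R$.

If $\lambda_{\min}(B(k))<\theta/2$, the label $f_{\nu,k'}(x)$ is therefore zero for all $k'$ in the block. Otherwise $\|B(z)^{-1}\|\le4/\theta$ on this disc, and the functions
$$F_1(z)=\det\big(B(z)-\theta\,\mathrm{Id}\big),\qquad F_2(z)=e^\top B(z)^{-1}\Gamma(z)$$
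are analytic on it. There they satisfy $|F_1|\le n^{d_\nu}$ and $|F_2|\le n$. At the centre, (a) and (b) give $|F_1(k)|\ge n^{-4d_\nu}$ and $|F_2(k)|\ge n^{-2}$.

By Jensen's formula, an analytic function $F$ has at most $\log_2(\max_{|z-k|\le2R}|F(z)|/|F(k)|)$ zeros in $\{|z-k|\le R\}$. So $F_1$ and $F_2$ each have at most $\Lambda$ zeros there.

If $f_{\nu,k'}(x)\ne f_{\nu,k'+1}(x)$ inside the block, then $[k',k'+1]$ contains a zero of $F_1F_2$. The label thus changes at most $4\Lambda$ times within the block.

List the classifiers $f_{\nu,k}$, for $\nu\le n$ and $k\le k_1$, in lexicographic order as $f^{(1)},f^{(2)},\dots$ By the above and Section C.2, the sequence $(f^{(l)}(x))_l$ changes value at most $\Lambda^5$ times at every good $x$.

Let $S^\circ$ be the set of good points. By Fubini's theorem and Markov's inequality, on a typical event,
$$\mu(S_+\setminus S^\circ)\le n^{-\delta/16}\mu(S_+)\le\frac m{2\log n}.$$
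Moreover,
$$\sum_l\mu\big(S^\circ\cap\{f^{(l)}\ne f^{(l+1)}\}\big)\le\Lambda^5\mu(S_+).$$
Cut the list each time the partial sum since the last cut exceeds $m/(2\log n)$. This creates at most $1+2\Lambda^5\mu(S_+)(\log n)/m\le\Lambda^6$ runs. On the typical event, every classifier differs from the first one of its run on a subset of $S_+$ of measure at most $m/\log n$.

Let $\mathcal E$ consist of $E_0\cap S_*$ and of the sets $E(f)\cap S_+$, where $f$ is either the first classifier of a run or the output of a rule of $\mathcal H_n$. Then $|\mathcal E|\le1+\Lambda^6+\mathrm e^r\le2\mathrm e^r$. Together with Section C.1, this proves Lemma B.2. ∎

## D Proofs of the results of Section 3

When $\gamma\ge1$, put $\epsilon_n=Cn^{-\gamma/(2\gamma+d)}\sqrt{\log n}$ with $C$ large enough. By Lemma A.2, for $N\le|T|\le n$ and uniformly over the class,
$$\mathbb E\,\ell\big(f^*,G^\star_n(D_n^T)\big)\le\epsilon_n\,\mu(|g|\le\epsilon_n)+n^{-10}.\tag{15}$$

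### D.1 Proof of Theorem 3.1 and Corollary 3.2

Lemma A.1 and $\gamma\beta>d\ge1$ force $\gamma>1$ and $\beta\le1$. The bound on the oracle follows from (15) and the margin condition. The upper bound on Agghoo then follows from (1).

For the lower bound, take $t=(r^{17}n)^{-1/(\beta+2)}$. Since $\mu(|g|\le u)\asymp u^\beta$ on $(0,1]$ with $\beta\le1$, and since $P$ is crossing, conditions (3)–(5) hold for a large enough constant $A$. Proposition B.1 gives
$$\mathbb E\,\ell(f^*,\widehat f^{\rm ag})\ge\mathrm e^{-Cr^9}\,t^{\beta+1}/C,$$
which is the claim.

In the setting of Corollary 3.2, the non-vanishing gradient gives the margin condition with $\beta=1$. So, for every $\gamma$, the law $P$ belongs to some class $\mathcal P_{\gamma,L,1,c}$. Lemma A.1 gives $\mu(|g|\le u)\ge c'u$. It suffices to apply Theorem 3.1 with $\gamma$ arbitrarily large. ∎

### D.2 Proof of Theorem 3.3

Here $\gamma>1$. The whole class contains the crossing distribution with uniform design and $\eta(x)=x_1$. So, in both cases, Lemma A.1 shows that $M_j=\sup_{P\in\mathcal P'}\mu(|g|\le2^{-j})$ satisfies
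$$2^{-j}/C\le M_j\le c\,2^{-\beta j}\qquad(j\ge0).$$

Call $j$ a *record* if $2^{1.1j}M_j\ge2^{1.1i}M_i$ for all $0\le i\le j$. Since $2^{1.1j}M_j\to\infty$, there are infinitely many records. If $j$ is a record and $M_{j+1}>2^{-\beta/2}M_j$, then $j+1$ is also a record. This cannot continue forever, because $M_j\le c2^{-\beta j}$. Hence infinitely many records $j$ satisfy $M_{j+1}\le2^{-\beta/2}M_j$.

For such a $j$, let $t=2^{-j}$ and choose $P\in\mathcal P'$ with $m=\mu(|g|\le t)\ge2^{-\beta/4}M_j$. Then
$$\mu(|g|\le\lambda t)\le(2\lambda)^{1.1}M_j\quad(\lambda\ge1),\qquad\mu(t/2<|g|\le t)\ge(1-2^{-\beta/4})m,$$
which gives (4).

Condition (5) is clear when $\mathcal P'$ is a singleton. For the whole class, the margin condition gives $\max_I|g|\ge(2c)^{-1/\beta}$. The class is invariant under $Y\mapsto1-Y$, so we may choose $P$ with $\max_Ig\ge(2c)^{-1/\beta}$.

Finally, let $n$ be the least integer such that $n(\log n)^{1.7}t^2m\ge1$. Then (3) holds, and $n\to\infty$ as $j\to\infty$. The constant $A$ does not depend on $j$.

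By Proposition B.1, the worst-case risk of Agghoo over $\mathcal P'$ is at least $n^{-o(1)}tm$. By (6) and $\gamma\beta>d$, we have $\epsilon_n\le t$. So (15) bounds the worst-case risk of $G_n^\star$ by $\epsilon_nM_j+n^{-10}\le C\epsilon_nm$. By (6) again, the ratio of the two risks is at least
$$n^{-o(1)}\,\frac t{\epsilon_n}\ \ge\ n^{\frac\gamma{2\gamma+d}-\frac1{\beta+2}-o(1)}\ =\ n^{\frac{\gamma\beta-d}{(2\gamma+d)(\beta+2)}-o(1)}.$$
This proves the theorem. ∎

### D.3 Proof of Proposition 3.4

By Lemma A.1, no distribution of the class is crossing. The Bayes classifier is therefore almost surely constant, and the margin condition gives $|\mathbb EZ_1|=\mathbb E|g(X)|\ge(2c)^{-1/\beta}/2$. By Hoeffding's inequality, predicting the most frequent label has expected excess risk at most $\mathrm e^{-n/C}$.

Now let $P$ have uniform design and $\eta(x)=1-\varepsilon x_1$ on $I$, extended smoothly with $1-\eta$ compactly supported. For $\varepsilon>0$ small enough, $\eta$ satisfies the smoothness condition and $g\ge1/2$ on $I$. Since $\beta>1$, we also have, for $u\in[1-2\varepsilon,1]$,
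$$\mu(|g|\le u)=1-\frac{1-u}{2\varepsilon}\le1-\beta(1-u)\le u^\beta .$$
So $P$ belongs to the class.

Fix $\rho<1/4$. Let $H$ be the ball of radius $\rho$ around the centre of $I$, and $H'$ the concentric ball of radius $\rho/2$. Take a smooth function $\psi$ with values in $[0,1]$, supported in $H$ and equal to $1$ on $H'$. Let $P'$ be obtained from $P$ by replacing $g$ with $g(1-2\psi)$. Then $\mathrm{KL}(P',P)\le C\rho^d$, with $C$ independent of $\rho$.

By (15), and by (1) with margin exponent $0$, the excess risk of Agghoo under $P'$ tends to $0$. So, with probability tending to one under $P'$, Agghoo predicts $0$ on at least half of $H'$.

By (2), this event has probability at least $\exp(-Cn\rho^d)/C$ under $P$. On this event, the excess risk under $P$ is at least $\mu(H')/4$. Therefore
$$\liminf_{n\to\infty}\ \frac1n\log\mathbb E\,\ell(f^*,\widehat f^{\rm ag})\ge-C\rho^d .$$
Letting $\rho\to0$ concludes the proof. ∎
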